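# Ada-AKE: Gaussian Process Optimization on Continuous Domains in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process optimization on a continuous domain incurs two costs, regret and computation. With $T$ evaluations, the Ada-BKB algorithm of Rando et al. has regret $O(\sqrt T d_{\rm eff}\log T)$ and runs in time $O(Td_{\rm eff}^2A)$, where $d_{\rm eff}$ is the effective dimension of the evaluated points and $A$ is the size of the finest discretization. We introduce Ada-AKE (Adaptive Anchored Kernel Elimination). Under the same assumptions, it has regret $O(\sqrt{Td_{\rm eff}\log T})$ and runs in time $O(T)+\widetilde O(A)$. More generally, for kernels of smoothness $s$ on $[0,1]^p$ with effective dimension at most $d$, it reaches any average regret $\varepsilon\gtrsim\sqrt{d\log T/T}$ in time $\widetilde O(T+d\varepsilon^{-p/s})$. We prove a lower bound that matches this up to logarithms, for algorithms that access the kernel through its values, in the range of $\varepsilon$ where smoothness alone is not enough. In particular, near-optimal regret is attainable in near-linear time over this kernel class if and only if $p\le 2s$.

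## 1 INTRODUCTION

Kernel bandits model the maximization of an unknown function from noisy evaluations. The standard method, GP-UCB (Srinivas et al., 2010), has regret $\widetilde O(\sqrt T\gamma_T)$, where $\gamma_T$ is the maximum information gain. Later algorithms reach $\widetilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013; Camilleri et al., 2021; Salgia et al., 2021; Li and Scarlett, 2022). Ma and Scarlett (2026) show that this rate is optimal up to logarithms for every non-constant continuous kernel on a compact Euclidean domain.

The computation needed to reach this rate is less well understood. One line of work makes the posterior cheaper, through sparse approximations (Calandriello et al., 2019; Vakili et al., 2022) or repeated evaluations (Calandriello et al., 2022). Another discretizes the domain adaptively (Shekhar and Javidi, 2018). Ada-BKB (Rando et al., 2022) combines sparse approximation with adaptive discretization and is our starting point. To our knowledge, no lower bound accompanies these running times.

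In this paper we improve both the regret and the cost guarantee of Ada-BKB, and we determine the optimal cost up to logarithms. Our algorithm eliminates cells using experimental designs. It estimates the function directly at a few points, called anchors, and uses the kernel only for the residuals. The residuals are small, so the designs can be computed without inverting a full Gram matrix. The lower bound hides one informative cell among many cells that share a few features.

Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives the results and compares them with earlier ones. Section 5 concludes, and the appendices contain the proofs.

## 2 PROBLEM SETUP

Let $X$ be a compact metric space and $k$ a continuous kernel with reproducing kernel Hilbert space $\mathcal H$. Write $\phi(x)=k(x,\cdot)$ and assume $\|\phi(x)\|\le\kappa$. The unknown function $f\in\mathcal H$ has $\|f\|\le F$ and a maximizer $x^*$. At time $t$ the learner chooses $x_t$ and observes $f(x_t)$ plus noise. The noise is $\xi$-sub-Gaussian conditionally on the past and on the learner's random choices so far. For $T\ge2$, define
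$$R_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big),\qquad d_{\rm eff}=\max\big\{1,\ \operatorname{tr}K_T(K_T+I)^{-1}\big\},$$
where $K_T$ is the Gram matrix of $x_1,\dots,x_T$. The trace is at most the sum of posterior variances used by Rando et al., and at most $2\gamma_T=\max_{x_1,\dots,x_T}\log\det(I+K_T)$. Replacing the regularization $1$ by another constant changes it by at most a constant factor.

A partition tree has root $X$, and each cell is the union of its $N\ge2$ children. Each cell contains a marked point, its centroid. For a parameter $a>0$, set
$$\varepsilon_h=N^{-h/a}.$$
Our upper bounds hold under **either** of the following assumptions.

**Assumption 1.** There is a partition tree such that $\|\phi(x)-\phi(x')\|\le C_\phi\varepsilon_h$ whenever $x,x'$ lie in the same cell of depth $h$.

In Assumptions 1–3 of Rando et al., cells have radius $O(\rho^h)$ and $\phi$ is Hölder with exponent $\alpha\le1$. These imply Assumption 1 with $\varepsilon_h=\rho^{\alpha h}$. For their partition of $[0,1]^p$, this gives $a=p/\alpha$.

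**Assumption 2.** $X=[0,1]^p$, and there are $s>0$ and an integer $r\ge s-1$ with the following property. On every cube $Q\subseteq X$ of side $t$, some $\mathcal H$-valued polynomial $P_Q$ of degree at most $r$ satisfies $\|\phi-P_Q\|\le C_\phi t^s$.

In this case we use the tree of closed dyadic cubes, with $N=2^p$ and $a=p/s$. The polynomials need not be known. The Matérn-$\nu$ kernel satisfies Assumption 2 with $s=\nu$, and the Gaussian kernel satisfies it with every $s$ (Appendix C).

Time is the number of operations in exact real arithmetic. A random draw, an evaluation of $k$ or $f$, and listing the children of a cell each count as one operation. Constants depend only on $F,\xi,\kappa$ and the parameters of the assumption in force, all of which are known to the learner. The notation $\widetilde O$ also hides powers of $\log(T/\delta)$, where $\delta\in(0,1)$ is the failure probability.

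## 3 ALGORITHM

Ada-AKE applies design-based elimination (Camilleri et al., 2021) on a partition tree. We first introduce the objects it maintains.

**Leaf set and anchors.** At depth $h$ the algorithm holds a leaf set $L$ of at most $qN^h$ points. Under Assumption 1, $q=1$ and $L$ consists of the centroids of the surviving cells. Under Assumption 2, $q=\binom{p+r}{r}$ and $L$ contains up to $q$ interpolation nodes per surviving cube. Points of $L$ are labelled by their cells.

For a depth $j\le h$, we select anchors $Z\subseteq L$ with $|Z|\le qN^j$ and form the residual features
$$\psi_x=\phi(x)-\sum_{z\in Z}c_{xz}\phi(z),\qquad x\in L.\tag{1}$$
For each $x$, at most $q$ coefficients are nonzero, and $|c_{xz}|\le2$. An inner product of residuals therefore costs $O(1)$.

Under Assumption 1, we group the leaves by their ancestor of depth $j$ and choose one anchor per group. Then $\psi_x=\phi(x)-\phi(z)$, where $z$ is the anchor of the group of $x$. Appendix B.1 gives the constructions for Assumption 2.

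**Designs.** For weights $w\in[0,\infty)^L$, let $|w|=\sum_xw_x$ and
$$V_w=I+\sum_xw_x\psi_x\otimes\psi_x,\qquad \sigma_w^2(x)=\langle\psi_x,V_w^{-1}\psi_x\rangle.$$
The ridge leverage scores are $\tau_x(w)=w_x\sigma_w^2(x)$. Their sum is $\dim(w)=\operatorname{tr}(I-V_w^{-1})$.

### 3.1 Ada-AKE

The algorithm works in phases. Its state consists of the depth $h$, the leaf set, and an integer guess $D$ of the effective dimension. For a sufficiently large constant $C_0$, set
$$\ell=\lceil C_0\log(T/\delta)\rceil,\qquad n=D\ell\varepsilon_h^{-2},\qquad m=1320D\ell,\qquad C_1=12F+41q\xi+1.$$

**Design step.** If $D<N^h$, choose anchors for $j=\lfloor\log_ND\rfloor$ and run the procedure of Proposition 1 (Appendix A). It returns weights $u$ with $|u|\le2n$ and at most $m$ nonzero entries. It also returns a verdict, which with high probability has the following meaning:
$$\text{accept: }\ \max_{x\in L}\sigma_u^2(x)\le\frac{132D}{n};\qquad\qquad\text{reject: }\ \dim(u)\ge D.\tag{2}$$
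If $D\ge N^h$, make each leaf its own anchor, so that $\psi_x=0$. Then set $u=0$ and accept.

**Evaluation step.** By (1), one noisy measurement of $\langle f,\psi_x\rangle$ takes at most $q+1$ fresh evaluations at points of $L$. For each $x$ with $u_x>0$, average $\lceil u_x\rceil$ such measurements to obtain $\bar y_x$. If the design was accepted, also average $\lceil\ell\varepsilon_h^{-2}\rceil$ evaluations at each anchor $z$ to obtain $\bar f(z)$. Then compute, to accuracy $\varepsilon_h$,
$$\hat f(x)=\sum_{z\in Z}c_{xz}\bar f(z)+\sum_{x':u_{x'}>0}u_{x'}\langle\psi_x,V_u^{-1}\psi_{x'}\rangle\,\bar y_{x'},\qquad x\in L.\tag{3}$$
Proposition 2 shows that, with high probability,
$$\max_{x\in L}|\hat f(x)-f(x)|\le C_1\varepsilon_h.\tag{4}$$

**Pruning and expansion.** Under Assumption 1, keep the cells whose centroids satisfy
$$\hat f(x)\ge\max_L\hat f-(2C_1+FC_\phi)\varepsilon_h,$$
and replace them by their children. Under Assumption 2, the same idea is applied to local polynomial interpolants (Appendix B.1).

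> **Algorithm 1: Ada-AKE**
>
> Input: $T$, $\delta$, and $h_{\max}\in\mathbb N\cup\{\infty\}$. Stop as soon as $T$ evaluations have been made.
>
> 1. Set $h=0$ and $D=1$, and let $L$ be the leaf set of the root.
> 2. While $h<h_{\max}$ and $D\ell\varepsilon_h^{-2}\le T$:
>    - Perform the design step and the evaluation step.
>    - If the design was rejected, double $D$.
>    - Otherwise prune, expand, and increase $h$ by one.
> 3. Spend the remaining evaluations on any point of $L$.

**Lemma 1.** *Under either assumption, the following hold at every depth $h$ reached.*

- *(a) Anchors for depth $j$ give $\|\psi_x\|\le C_2\varepsilon_j$, for a known constant $C_2$.*
- *(b) If (4) held at all earlier prunings, then $f(x^*)-f(x)=O(\varepsilon_h)$ for all $x\in L$.*
- *(c) Choosing anchors, pruning and expanding take time $\widetilde O(N^h)$ and no kernel evaluations.*

The proof is in Appendix B.1.

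## 4 MAIN RESULTS

Theorems 1 and 2 bound the regret and the cost of Ada-AKE. Theorem 3 shows that the cost is optimal up to logarithms.

### 4.1 Regret Analysis

**Theorem 1 (Regret Bound).** *Under Assumption 1 or 2, with probability at least $1-\delta$, Ada-AKE satisfies*
$$R_T=O\Big(\sqrt{T\,d_{\rm eff}\log(T/\delta)}+T\varepsilon_{h_{\max}}\Big).$$

Here $\varepsilon_\infty=0$. The depth prescribed by Rando et al. gives $\varepsilon_{h_{\max}}\le T^{-1/2}$, so the second term can then be dropped. For fixed $\delta$, Theorem 1 improves their general bound by a factor $\sqrt{d_{\rm eff}\log T}$. It also removes the factor $\sqrt{(N^{h_{\max}}-1)/(N-1)}$ from their bound for Gaussian noise. As in their theorem, $d_{\rm eff}$ refers to the points the algorithm actually evaluates.

Regret bounds of this form are known for design-based elimination (Camilleri et al., 2021). For general Hölder kernels, Ma and Scarlett (2026) give the upper bound $O(\sqrt{T\gamma_T\log T})$, which Theorem 1 implies, and the lower bound $\Omega(\sqrt{T\gamma_T/\log T})$. Our advance over these works is the cost at which the rate is attained.

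### 4.2 Computational Cost Analysis

**Theorem 2 (Computational Cost).** *On the event of Theorem 1, the total running time of Ada-AKE is*
$$O(T)+\begin{cases}\widetilde O\big(T^{(a+2)/4}\big),&a<2,\\[3pt] \widetilde O\big(\min\{d_{\rm eff}N^{h_{\max}},\ T^{a/2}\}\big),&a\ge2.\end{cases}$$

The bound includes the search over the domain. When $a<2$ and $\delta\ge T^{-O(1)}$, it is $O(T)$. This covers the Gaussian kernel in every fixed dimension, and Matérn kernels with $\nu>p/2$.

**Discussion on computational cost.** The table uses the depth of Rando et al., for which $A=N^{h_{\max}}\ge T^{a/2}$. Logarithms are omitted.

| Algorithm | Regret | Time |
|---|---|---|
| Ada-BKB (Rando et al., 2022) | $\sqrt T d_{\rm eff}$ | $Td_{\rm eff}^2A$ |
| MINI-GP-UCB (Calandriello et al., 2022), enumerating $A$ points | $\sqrt T\gamma_T$ | $T+A\gamma_T^3+\gamma_T^4$ |
| S-BPE (Vakili et al., 2022) | $\sqrt{T\gamma_T}$ | $T^2\gamma_T^2$, excluding the search over $X$ |
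| Ada-AKE | $\sqrt{Td_{\rm eff}}$ | $T+A$ |

If a bound $d_{\rm eff}\le d$ is known, one can stop at $\varepsilon_{h_{\max}}\asymp\sqrt{d/T}$. The regret is then $\widetilde O(\sqrt{Td})$ and the time is $\widetilde O(T+d(T/d)^{a/2})$.

### 4.3 Lower Bound

Consider randomized algorithms that know all the parameters but learn about $k$ only by evaluating it. Take $F=\kappa=1$ and independent standard Gaussian noise.

**Theorem 3 (Lower Bound).** *Fix $p,s,r,C_\phi$ and let $a=p/s$. There is $c>0$ with the following property. Let $T,d\ge1$ be integers and let $0<\varepsilon\le cT^{-1/(a+2)}$. For every algorithm, there are a kernel of rank at most $d+1$ satisfying Assumption 2 and a function with $\|f\|\le1$ such that, with probability at least $1/2$,*
$$R_T\ge\varepsilon T/2\qquad\text{or}\qquad\text{the algorithm evaluates $k$ more than }c\,d\,\varepsilon^{-a}\text{ times}.$$
*If $s\le1$, the kernel also satisfies $\|\phi(x)-\phi(x')\|\le C_\phi\|x-x'\|^s$, and hence Assumption 1.*

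**Corollary 1.** *Let $d\ge2$ be an integer. Consider the kernels satisfying Assumption 2 for which every sequence of $T$ points has $d_{\rm eff}\le d$. There are constants $C,c'>0$ such that, whenever*
$$C\sqrt{d\log T/T}\le\varepsilon\le c'\,T^{-s/(2s+p)},$$
*the least time needed to guarantee $R_T\le\varepsilon T$ with probability $2/3$ over this class is*
$$\widetilde\Theta\big(T+d\,\varepsilon^{-p/s}\big).$$
*Moreover, regret $\widetilde O(\sqrt{Td_{\rm eff}})$ can be guaranteed in time $\widetilde O(T)$, uniformly under Assumption 2, if and only if $p\le2s$.*

The upper limit on $\varepsilon$ is necessary up to a logarithm. Beyond it, linear time suffices without any kernel evaluation (Appendix C).

**Remark 1.** The abstract and Remark 1 of Rando et al. also state a cost of $\widetilde O(T^2d_{\rm eff}^2)$. By Theorem 3 with $d=1$, their regret bound requires $\widetilde\Omega(T^{p/(2\alpha)})$ kernel evaluations. For $p>4\alpha$, the two statements therefore cannot both hold with constants depending only on the parameters in their assumptions. Their Theorem 2, which we use in the table, is consistent with the lower bound.

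## 5 CONCLUSION

Ada-AKE attains near-optimal regret at a cost that is optimal, up to logarithms, among algorithms that access the kernel through its values. The results are theoretical. The constants grow quickly with $p$, and Theorem 2 uses fast matrix multiplication. Using ordinary Gaussian elimination instead adds $\widetilde O(d_{\rm eff}^3)$ to the cost. The exact logarithmic factors, and whether fast multiplication can be avoided at no cost, remain open.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Bekas, C., Kokiopoulou, E., and Saad, Y. (2007). An estimator for the diagonal of a matrix. *Appl. Numer. Math.* 57.
- Calandriello, D., Carratino, L., Lazaric, A., Valko, M., and Rosasco, L. (2019). Gaussian process optimization with adaptive sketching: Scalable and no regret. *COLT*.
- Calandriello, D., Carratino, L., Lazaric, A., Valko, M., and Rosasco, L. (2022). Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909.
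- Camilleri, R., Katz-Samuels, J., and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
- Cohen, M. B., Cousins, B., Lee, Y. T., and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*.
- Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *J. Symb. Comput.* 9.
- Dereziński, M. and Sidford, A. (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
- Fernandez, M., Woodruff, D. P., and Yasuda, T. (2019). Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394.
- Frostig, R., Ge, R., Kakade, S., and Sidford, A. (2015). Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*.
- Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *NIPS*.
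- Lee, Y. T. and Sidford, A. (2013). Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*.
- Leventhal, D. and Lewis, A. S. (2010). Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.* 35.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Musco, C. and Musco, C. (2017). Recursive sampling for the Nyström method. *NIPS*.
- Rando, M., Carratino, L., Villa, S., and Rosasco, L. (2022). Ada-BKB: Scalable Gaussian process optimization on continuous domains by adaptive discretization. *AISTATS*. arXiv:2106.08598.
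- Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symb. Comput.* 13.
- Rudi, A., Calandriello, D., Carratino, L., and Rosasco, L. (2018). On fast leverage score sampling and optimal learning. *NeurIPS*.
- Saad, Y. (2003). *Iterative Methods for Sparse Linear Systems*. SIAM.
- Salgia, S., Vakili, S., and Zhao, Q. (2021). A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. *NeurIPS*.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Shekhar, S. and Javidi, T. (2018). Gaussian process bandits with adaptive discretization. *Electron. J. Stat.* 12.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
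- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vakili, S., Scarlett, J., Shiu, D., and Bernacchia, A. (2022). Improved convergence rates for sparse approximation methods in kernel-based learning. arXiv:2202.04005.
- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.

## A AUXILIARY RESULTS

Fix a phase and let $M=|L|$. Since $n\le T$, we have $D,\ell\le T$ and $N^h\le T^{a/2}$. We say that an event is *likely* if, conditionally on the past, it fails with probability at most $T^{O(1)}e^{-\ell}$. The exponent does not depend on $C_0$.

We begin with a linear solver. It combines randomized coordinate descent (Leventhal and Lewis, 2010) with acceleration through a shifted system (Frostig et al., 2015). For a single right-hand side, the bound follows from Lee and Sidford (2013); see also Dereziński and Sidford (2025). We need to share the work among many right-hand sides.

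We use two standard facts.

- Multiplying $b\times b$ matrices, or inverting a positive definite one, takes $O(b^{5/2})$ operations (Coppersmith and Winograd, 1990).
- Let $W,S$ be positive definite, with the spectrum of $WS$ in $[1/K,1]$. Preconditioned Chebyshev iteration for $Sz=y$ reduces the error in the $S$-norm by a factor $\eta$ using $O(\sqrt K\log(2/\eta))$ products with $W$ and $S$ (Saad, 2003, Chapter 12).

**Lemma 2 (Solver).** *Let $G\succeq0$ be an $m\times m$ matrix with $\operatorname{tr}G\le\chi m$, where $\chi\ge1$. Given $y_1,\dots,y_b$ and $\eta=T^{-O(1)}$, one can compute in time $\widetilde O(m^2(b+\sqrt{b\chi}))$ vectors $z_i$ for which it is likely that*
$$\|z_i-(I+G)^{-1}y_i\|\le\eta\|y_i\|\quad\text{for all }i.$$

*Proof.* If $b\ge m$, use Gaussian elimination. Otherwise let $H=G+\chi I$, so that $H\succeq\chi I$ and $\operatorname{tr}H\le2\chi m$.

Draw a coordinate $i$ with probability $H_{ii}/\operatorname{tr}H$, and let $\Pi$ be the $H$-orthogonal projection onto its axis. For every vector $e$,
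$$\mathbb E\|(I-\Pi)e\|_H^2=\|e\|_H^2-\frac{\|He\|^2}{\operatorname{tr}H}\le\Big(1-\frac1{2m}\Big)\|e\|_H^2.$$
Now draw $J=\lceil(2m/b)(\ell+\log 2m)\rceil$ blocks, each formed by $b$ independent such coordinates. Let $\Pi_1,\dots,\Pi_J$ be the $H$-orthogonal projections onto their spans. Projecting out a block leaves a residual no larger than projecting out its coordinates one at a time.

Let $E=(I-\Pi_J)\cdots(I-\Pi_1)$. Summing over an $H$-orthonormal basis bounds its operator norm:
$$\mathbb E\|E\|_H^2\le m\Big(1-\frac1{2m}\Big)^{bJ}\le e^{-\ell}/2.$$
By Markov's inequality, it is likely that $\|E\|_H^2\le1/2$.

For the system $Hz=y$, the update $z_B\leftarrow z_B+H_{BB}^{-1}(y-Hz)_B$ on the $i$-th block $B$ multiplies the error by $I-\Pi_i$. Start from zero and sweep through the blocks forwards and then backwards. The result is $Wy$, where
$$W=(I-E^\dagger E)H^{-1}$$
and $E^\dagger$ is the $H$-adjoint of $E$. Thus $W$ is symmetric and, on the likely event, $\frac12H^{-1}\preceq W\preceq H^{-1}$.

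Since $H/\chi\preceq I+G\preceq H$, the spectrum of $W(I+G)$ lies in $[1/(2\chi),1]$. Starting from zero, the error in the $(I+G)$-norm is at most $\|y_i\|$, and this norm dominates the Euclidean norm. Hence $\widetilde O(\sqrt\chi)$ Chebyshev steps with this fixed $W$ suffice.

Process the $b$ right-hand sides together. One block update takes $O(m/b)$ products of $b\times b$ matrices and one inversion, so it costs $O(mb^{3/2})$. Applying $W$ therefore costs $\widetilde O(m^2\sqrt b)$. Applying $G$ costs $O((m/b)^2b^{5/2})=O(m^2\sqrt b)$. ∎

For the rest of the design analysis, assume $D<N^h$ and set
$$\Lambda=N^h/D,\qquad\varrho=C_2\varepsilon_j=O(D^{-1/a}),\qquad \mathcal C=D^2\big(\Lambda+\Lambda^{1/2+1/a}\big).$$
Let $u$ have at most $m$ nonzero entries and $|u|\le2n$. Let $\Psi$ have columns $\sqrt{u_x}\psi_x$ for $u_x>0$, padded with zeros to $m$ columns, and let $G=\Psi^*\Psi$. Then
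$$V_u^{-1}=I-\Psi(I+G)^{-1}\Psi^*,\qquad \operatorname{tr}G\le2n\varrho^2=O(m\Lambda^{2/a}).\tag{5}$$
By Lemma 2, solving $O(\Lambda)$ systems in $I+G$ costs $\widetilde O(\mathcal C)$. The trace bound in (5) is the reason for using anchors.

The next lemma is a version of ridge leverage score sampling (Musco and Musco, 2017).

**Lemma 3 (Sampling).** *Let $w,\theta$ be positive vectors with $|w|\le n$, $\theta\ge\tau(w)$ and $|\theta|\le66D$. Draw $m$ independent points from $\pi=\frac12(\theta/|\theta|+w/|w|)$. Starting from $u=0$, add $w_x/(m\pi_x)$ to $u_x$ at each draw of $x$. Then $|u|\le2n$, and it is likely that*
$$\tfrac12V_w\preceq V_u\preceq\tfrac32V_w\tag{6}$$
*and that, if $\dim(w)\ge1$, also $\dim(u)\ge\dim(w)/3$.*

*Proof.* Each draw adds at most $2|w|/m$, which gives $|u|\le2n$. Work in the span of the $\psi_x$, of dimension at most $M$. If the $i$-th draw is $x$, put
$$Y_i=\frac{w_x}{m\pi_x}V_w^{-1/2}(\psi_x\otimes\psi_x)V_w^{-1/2}.$$
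Then $\|Y_i\|=\operatorname{tr}Y_i\le132D/m=1/(10\ell)=:R$. Also $\sum_i\mathbb EY_i=I-V_w^{-1}\preceq I$, so $\sum_i\mathbb EY_i^2\preceq RI$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\mathbb P\Big(\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|>\tfrac12\Big)\le2M\exp\Big(-\frac{1/8}{R+R/6}\Big)\le2Me^{-\ell}.$$
This proves (6).

The sum $\sum_i\operatorname{tr}Y_i$ has mean $\dim(w)$. By Chernoff's bound, it is below half its mean with probability at most $e^{-\dim(w)/(8R)}$, which is at most $e^{-\ell}$ when $\dim(w)\ge1$. Finally, (6) gives
$$\dim(u)\ge\tfrac23\sum_xu_x\sigma_w^2(x)=\tfrac23\sum_i\operatorname{tr}Y_i.\qquad∎$$

To estimate the scores, we apply the diagonal estimator of Bekas et al. (2007) on random blocks.

**Lemma 4 (Scores).** *Let $w,u$ be as in Lemma 3 and satisfy (6). In time $\widetilde O(\mathcal C)$, one can compute a positive vector $\theta$ for which it is likely that*
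$$\theta\ge\tau(w),\qquad|\theta|\le9\dim(w)+6D.$$

*Proof.* Define $P_{xy}=\sqrt{w_xw_y}\langle\psi_x,V_u^{-1}\psi_y\rangle$. By (6),
$$0\preceq P\preceq2I,\qquad\tfrac23\tau_x(w)\le P_{xx}\le2\tau_x(w).$$
Cut a uniformly random ordering of $L$ into $b=\lceil M/m\rceil=O(\Lambda)$ blocks of size at most $m$. Two given distinct points share a block with probability at most $m/M$. Draw independent uniform signs $g_x$. Writing $B(x)$ for the block of $x$, set
$$\zeta_x=g_x\sum_{y\in B(x)}P_{xy}g_y.$$
Then $\mathbb E\zeta_x=P_{xx}$ and
$$\operatorname{Var}\zeta_x\le\frac mM\sum_yP_{xy}^2=\frac mM(P^2)_{xx}\le\frac{2m}MP_{xx}.$$
Average $16m/D=O(\ell)$ independent copies. By Chebyshev's inequality, with probability at least $7/8$ the error at $x$ is at most
$$\sqrt{DP_{xx}/M}\le P_{xx}/2+D/(2M).$$
By Hoeffding's inequality, the median of $4\ell+1$ such averages violates this bound with probability at most $e^{-\ell}$.

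Compute each copy to accuracy $D/(2M)$ and call the resulting medians $\hat P_x$. It is then likely that $|\hat P_x-P_{xx}|\le P_{xx}/2+D/M$ for all $x$. On this event, $\theta_x=\max\{3\hat P_x+3D/M,\ D/M\}$ satisfies
$$\tau_x(w)\le\theta_x\le9\tau_x(w)+6D/M.$$

It remains to bound the cost of each of the $O(\ell^2)$ copies. Put $\varphi_B=\sum_{y\in B}g_y\sqrt{w_y}\psi_y$. By (5), for $x\in B$,
$$\zeta_x=g_x\sqrt{w_x}\Big(\langle\psi_x,\varphi_B\rangle-(\Psi^*\psi_x)^\top(I+G)^{-1}\Psi^*\varphi_B\Big).$$
Each block needs $O(m^2)$ inner products and arithmetic operations, and one linear system. All vectors involved have norm at most $T^{O(1)}$, so solver accuracy $T^{-O(1)}$ suffices. Solving the $b$ systems together gives a total cost of $\widetilde O(\mathcal C)$. ∎

The design procedure varies the regularization geometrically, as in Rudi et al. (2018), and uses the averaged fixed-point iteration of Cohen et al. (2019).

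**Proposition 1 (Design).** *In time $\widetilde O(\mathcal C)$, one can compute weights $u$ with $|u|\le2n$ and at most $m$ nonzero entries, together with a verdict for which (2) is likely.*

*Proof.* We make $\widetilde O(1)$ calls to Lemmas 3 and 4, and argue on the likely event that all of them succeed.

We first define a test for a positive vector $w$ with $|w|=n$. Take the least integer $i_0\ge0$ with $2^{-i_0}n\varrho^2\le1$. Start from $w'=2^{-i_0}w$ and $\theta=\varrho^2w'$, so that $\theta\ge\tau(w')$ and $|\theta|\le1$. Repeat the following steps.

1. Sample $u$ from $(w',\theta)$ by Lemma 3, then recompute $\theta$ by Lemma 4.
2. If $|\theta|>33D$, end the whole procedure with output $u$ and verdict *reject*.
3. If $w'=w$, return $(u,\theta)$. Otherwise double both $w'$ and $\theta$.

Since $\tau(2w')\le2\tau(w')$, the hypotheses of Lemma 3 are preserved. At a rejection, Lemma 4 gives $\dim(w')>3D$, and Lemma 3 then gives $\dim(u)\ge D$. If the test returns, then (6) holds, $\theta\ge\tau(w)$ and $|\theta|\le33D$.

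Now let $w^1_x=n/M$ and $J=\lceil\log_2(2M)\rceil$. For $i=1,\dots,J$, test $w^i$ to obtain $\theta^i$, and set $w^{i+1}=n\theta^i/|\theta^i|$. If no test rejects, then
$$\sigma^2_{w^i}(x)\le\frac{\theta^i_x}{w^i_x}\le\frac{33D}n\cdot\frac{w^{i+1}_x}{w^i_x}.$$
For $\psi_x\ne0$, the function
$$w\mapsto1/\sigma_w^2(x)=\min\{\langle g,V_wg\rangle:\langle g,\psi_x\rangle=1\}$$
is concave. Let $\bar w=J^{-1}\sum_{i\le J}w^i$. Concavity and the arithmetic–geometric mean inequality give
$$\sigma_{\bar w}^2(x)\le\Big(\prod_{i\le J}\sigma_{w^i}^2(x)\Big)^{1/J}\le\frac{33D}n\Big(\frac{w^{J+1}_x}{w^1_x}\Big)^{1/J}\le\frac{33D}nM^{1/J}\le\frac{66D}n.$$
Finally, test $\bar w$. If this test returns $u$, accept it. By (6), $\sigma_u^2(x)\le132D/n$ for all $x$. ∎

**Proposition 2 (Evaluation).** *Every phase makes $O(n)$ evaluations. Suppose that (2) holds and that the evaluation step is completed.*

- *(a) If the design was rejected, then $D\le5q\,d_{\rm eff}$.*
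- *(b) If it was accepted, then (4) is likely. Given the averages, computing $\hat f$ costs $\widetilde O(\mathcal C)$ when $D<N^h$, and $O(N^h)$ otherwise.*

*Proof.* Since $|Z|\le qD$, the number of evaluations is at most
$$(q+1)(2n+m)+qD\lceil\ell\varepsilon_h^{-2}\rceil=O(n).$$

(a) The squares of the coefficients in (1) sum to at most $1+4q\le5q$. Apply Cauchy–Schwarz to each measurement. For every $g\in\mathcal H$, this gives
$$\sum_xu_x\langle g,\psi_x\rangle^2\le5q\sum_{t=1}^Tg(x_t)^2.$$
Thus $V_u-I\preceq5q\sum_t\phi(x_t)\otimes\phi(x_t)$. The sum on the right has the same nonzero eigenvalues as $K_T$. The function $v\mapsto v/(1+v)$ is increasing and concave and vanishes at zero, so $D\le\dim(u)\le5q\,d_{\rm eff}$.

(b) The evaluation points and all coefficients are fixed before the phase observes any noise. Without noise, the second sum in (3) equals
$$\langle f,\psi_x\rangle-\langle\psi_x,V_u^{-1}f\rangle,$$
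so its bias is at most $F\sigma_u(x)$. Its noise is sub-Gaussian with variance proxy at most
$$5q\xi^2\sum_{x'}u_{x'}\langle\psi_x,V_u^{-1}\psi_{x'}\rangle^2\le5q\xi^2\sigma_u^2(x).$$
It is therefore likely that, for every $x$, this sum is within $(F+\xi\sqrt{10q\ell})\sigma_u(x)$ of $\langle f,\psi_x\rangle$. It is also likely that $|\bar f(z)-f(z)|\le\sqrt2\,\xi\varepsilon_h$ for every anchor.

By (2), $\sigma_u(x)\le12\varepsilon_h/\sqrt\ell$. Including the numerical error, the total error is at most
$$\big(12F+12\sqrt{10q}\,\xi+2\sqrt2\,q\xi+1\big)\varepsilon_h\le C_1\varepsilon_h.$$

If $D\ge N^h$, then $\hat f=\bar f$. Otherwise the second sum in (3) is $(\Psi^*\psi_x)^\top(I+G)^{-1}y$, where $y$ has entries $\sqrt{u_{x'}}\,\bar y_{x'}$. It is likely that $\|y\|\le T^{O(1)}$. One call to Lemma 2 and $O(Mm+m^2)$ further operations therefore suffice. ∎

## B PROOFS OF MAIN RESULTS

### B.1 Proof of Lemma 1

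**Under Assumption 1.** Part (a) holds with $C_2=C_\phi$, and (c) is immediate. For (b), all gaps at depth zero are at most $2F\kappa$.

Suppose a surviving cell of depth $h$ contains $x^*$. By (4), its centroid has $\hat f\ge f(x^*)-(C_1+FC_\phi)\varepsilon_h$, while $\max_L\hat f\le f(x^*)+C_1\varepsilon_h$. The cell is therefore kept. The same lower bound shows that every kept centroid has gap at most $(4C_1+2FC_\phi)\varepsilon_h$. Passing to a child adds at most $FC_\phi\varepsilon_h$. Since $\varepsilon_h=O(\varepsilon_{h+1})$, induction proves (b).

**Under Assumption 2: local interpolation.** We adapt the barycentric spanners of Awerbuch and Kleinberg (2008). We use the following result of Renegar (1992): for fixed dimension and degree, feasibility of $J\ge2$ polynomial inequalities, strict or not, can be decided in $J^{O(1)}$ operations.

Let $Q$ be a cube of depth $j$. Let $E\subseteq Q$ be nonempty, and either finite or defined by $O(\log T)$ polynomial inequalities of degree at most $\max(r,1)$. We construct between $1$ and $q$ nodes $z_i\in Q$, and polynomials $c_i$ of degree at most $r$, such that
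$$|c_i(x)|\le2,\qquad\Big\|\phi(x)-\sum_ic_i(x)\phi(z_i)\Big\|\le C_2\varepsilon_j\qquad(x\in E).\tag{7}$$

Rescale $Q$ to $[0,1]^p$, and let $v(x)\in[0,1]^q$ list the monomials of degree at most $r$. Write $P_Q=\Theta v$. Since $\|P_Q\|\le\kappa+C_\phi$ on $Q$, equivalence of norms on scalar polynomials gives $\|\Theta\|=O(1)$.

Put $\eta=\varepsilon_j/3$. Start with the $q\times q$ matrix $B=\eta I$, and write $c(x)=B^{-1}v(x)$. While there are $i$ and $x\in E$ with $|c_i(x)|>2$, find $z\in Q$ with $|c_i(z)|\ge3/2$ and replace column $i$ of $B$ by $v(z)$. The constant monomial forces at least one replacement.

Each replacement multiplies $|\det B|$ by at least $3/2$, and $|\det B|\le q^{q/2}$. Hence there are $O(\log(1/\eta))$ replacements. By Cramer's rule, $\|B^{-1}\|=O(\eta^{-q})$ throughout.

For finite $E$, find $x$ by enumeration and take $z=x$. The total cost is $\widetilde O(|E|)$. Otherwise, use feasibility tests and bisection to find a box that contains such an $x$ and has diameter a small constant times $\eta^q$. Since $c$ is $O(\eta^{-q})$-Lipschitz, the center $z$ of the box satisfies $|c_i(z)|\ge3/2$. The total cost is then $\widetilde O(1)$. In both cases,
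$$\|\phi(z)-\phi(x)\|\le2C_\phi\varepsilon_j+O(\eta^q)=O(\varepsilon_j)\quad\text{for some }x\in E.\tag{8}$$

At termination, retain the columns of the form $v(z_i)$ and their polynomials $c_i$. The other columns have norm $\eta$. For $x\in E$, the error in (7) is thus at most $(1+2q)C_\phi\varepsilon_j+2q\|\Theta\|\eta$. This proves (7).

**Under Assumption 2: leaf set and anchors.** Each surviving cube $Q$ carries a nonempty active set $E_Q\subseteq Q$, starting from $E_X=X$. The leaf set consists of the nodes constructed for the sets $E_Q$.

To choose anchors for depth $j$, group the leaves by their ancestor of depth $j$ and apply the finite construction to each group. Then (7) proves (a).

**Under Assumption 2: pruning.** Clip $\hat f$ to $[-F\kappa,F\kappa]$, which preserves (4). Define the polynomial $\hat f_Q=\sum_i\hat f(z_i)c_i$, which is bounded by $2qF\kappa$ on $E_Q$. By (4) and (7),
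$$|\hat f_Q-f|\le C_3\varepsilon_h\ \text{ on }E_Q,\qquad C_3=2qC_1+FC_2.$$
By bisection and feasibility tests, find $\mu$ with
$$\mu\le\max_Q\max_{E_Q}\hat f_Q\le\mu+\varepsilon_h.$$
For each child $Q'$ of $Q$, set
$$E_{Q'}=Q'\cap E_Q\cap\{\hat f_Q\ge\mu-2C_3\varepsilon_h\},$$
and discard $Q'$ if this set is empty.

Since $\mu\le f(x^*)+C_3\varepsilon_h$, the maximizer stays active by induction. Hence $\mu\ge f(x^*)-(C_3+1)\varepsilon_h$, and every point of $E_{Q'}$ has gap at most $(4C_3+1)\varepsilon_h$. Together with (8), this proves (b). An active set of depth $h$ is described by at most $h+2p=O(\log T)$ inequalities, which proves (c). ∎

### B.2 Proof of Theorem 1

Each phase multiplies $n$ by $2$ or by $N^{2/a}$, so there are $O(\log T)$ phases. For $C_0$ large enough, a union bound shows that all the likely events in Appendix A hold together with probability at least $1-\delta$. We work on this event.

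Let $\bar D$ be the final value of $D$. The guess is doubled only after a rejected design has been evaluated in full. By Proposition 2(a),
$$\bar D\le10q\,d_{\rm eff}.\tag{9}$$
Put $\bar\varepsilon=\sqrt{\bar D\ell/T}$. The phases at depth $h$ use distinct powers of two for $D$, so together they make $O(\bar D\ell\varepsilon_h^{-2})$ evaluations. By Lemma 1(b), each of these has regret $O(\varepsilon_h)$.

The phases with $\varepsilon_h\ge\bar\varepsilon$ contribute a geometric sum,
$$\sum_{h:\,\varepsilon_h\ge\bar\varepsilon}O(\bar D\ell/\varepsilon_h)=O(\bar D\ell/\bar\varepsilon)=O(T\bar\varepsilon).$$
The other phases make at most $T$ evaluations and also contribute $O(T\bar\varepsilon)$.

If line 3 of Algorithm 1 is reached, then $h=h_{\max}$ or $\varepsilon_h<\bar\varepsilon$. That line therefore contributes $O(T\bar\varepsilon+T\varepsilon_{h_{\max}})$. Since $T\bar\varepsilon=\sqrt{T\bar D\ell}$, the theorem follows from (9). ∎

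### B.3 Proof of Theorem 2

Making the evaluations and accumulating their averages costs $O(T)$ in total. By Lemma 1(c) and Propositions 1 and 2, the remaining work in a phase is $\widetilde O(N^h)$ if $D\ge N^h$. Otherwise it is $\widetilde O(\mathcal C)$, with $\Lambda>1$. There are $O(\log T)$ phases, and each satisfies
$$T\ge DN^{2h/a}=D^{1+2/a}\Lambda^{2/a}.\tag{10}$$

**Case $a\ge2$.** Here $\mathcal C\le2D^2\Lambda=2DN^h$, so every phase costs $\widetilde O(DN^h)$. By (9), $DN^h=O(d_{\rm eff}N^{h_{\max}})$. By (10), also $DN^h\le D(T/D)^{a/2}\le T^{a/2}$.

**Case $a<2$.** Here $\mathcal C\le2D^2\Lambda^{1/2+1/a}$. Since $(a+2)^2\ge8a$, inequality (10) gives
$$T^{(a+2)/4}\ge D^{(a+2)^2/(4a)}\Lambda^{1/2+1/a}\ge D^2\Lambda^{1/2+1/a}.$$
Phases with $D\ge N^h$ obey the same cost bound, because $N^h\le T^{a/2}\le T^{(a+2)/4}$. ∎

### B.4 Proof of Theorem 3

The construction combines hidden bumps, as in Scarlett et al. (2017), with kernels built from random basis vectors, as in Fernandez et al. (2019).

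**Instances.** For a small constant $c_1>0$, put $J=\lfloor(c_1/\varepsilon)^{1/s}\rfloor$ and $M=J^p$. If $c$ is small enough in terms of $c_1$, then
$$\varepsilon\le1,\qquad M\ge16,\qquad T\varepsilon^2\le M/32,\qquad c\varepsilon^{-a}\le M/512.$$
Divide $X$ into $M$ cubes of side $1/J$. Fix a smooth nonnegative function with maximum $1$ and compact support in $(0,1)^p$. Rescale it to the $i$-th cube and multiply by $\varepsilon$ to obtain $\beta_i$.

For labels $\lambda_i\in\{0,\dots,d\}$ and orthonormal vectors $e_0,\dots,e_d$, define a kernel of rank at most $d+1$ through the feature map
$$\phi(x)=\sum_i\beta_i(x)e_{\lambda_i}.$$
On a cube of side $t\le1/J$, the Taylor polynomial of degree $r$ has error $O(\varepsilon(Jt)^{r+1})=O(c_1t^s)$. If $t>1/J$, the zero polynomial has error at most $\varepsilon\le c_1t^s$. Thus Assumption 2 holds for small $c_1$. For $s\le1$, the Hölder bound follows from
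$$\|\phi(x)-\phi(x')\|=O\big(\varepsilon\min\{1,J\|x-x'\|\}\big).$$

**Three runs.** Modify the algorithm so that, rather than exceed $Md/512$ kernel evaluations, it plays a fixed point until the end. It suffices to find an instance on which the modified algorithm has regret at least $\varepsilon T/2$ with probability at least $1/2$.

Draw the labels independently and uniformly from $\{1,\dots,d\}$. With the same noise and internal randomness, consider the following runs.

- Run $\mathsf R$ uses these labels and $f=0$.
- Run $\mathsf R_i$ replaces $\lambda_i$ by $0$ and uses $f=0$.
- Run $\mathsf R_i^+$ replaces $\lambda_i$ by $0$ and uses $f=\beta_i=\langle e_0,\phi(\cdot)\rangle$, which has norm at most $1$.

Let $G_i$ be the event that at most $8T/M$ function evaluations fall in the support of $\beta_i$. In $\mathsf R$, it fails for at most $M/8$ indices.

**Kernel evaluations rarely reveal the changed label.** Say that a kernel evaluation compares $i$ with $i'\ne i$ if its two arguments lie in the supports of $\beta_i$ and $\beta_{i'}$. The runs $\mathsf R$ and $\mathsf R_i$ agree until $i$ is first compared with an index whose label equals the original $\lambda_i$.

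The run $\mathsf R_i$ and the other labels are jointly independent of $\lambda_i$. Such a match therefore occurs among the first $\lfloor d/16\rfloor$ comparisons of $i$ with probability at most $1/16$. If the first match occurs later, then $\mathsf R$ compares $i$ more than $d/16$ times. By the budget, this happens for at most
$$\frac{2Md/512}{d/16}=\frac M{16}$$
indices. Consequently,
$$\frac1M\sum_i\mathbb P(G_i\text{ holds in }\mathsf R_i)\ge1-\frac18-\frac1{16}-\frac1{16}=\frac34.$$

**Function evaluations rarely reveal the bump.** The runs $\mathsf R_i$ and $\mathsf R_i^+$ use the same kernel. Stop each of them when it chooses an evaluation that violates $G_i$, before it observes the value. By the chain rule, the Kullback–Leibler divergence between the stopped runs is at most
$$\frac{8T}M\cdot\frac{\varepsilon^2}2\le\frac18.$$
By Pinsker's inequality, their probabilities of $G_i$ differ by at most $1/4$.

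Hence, for some $i$ and some fixed labels, $G_i$ has probability at least $1/2$ in $\mathsf R_i^+$. On this event, $R_T\ge\varepsilon T(1-8/M)\ge\varepsilon T/2$. ∎

### B.5 Proof of Corollary 1

For the upper bound, take $\delta=1/3$. Let $h_{\max}$ be the first depth at which $\varepsilon_h$ is below a small constant times $\varepsilon$. Then $N^{h_{\max}}=O(\varepsilon^{-a})$, and Theorems 1 and 2 apply. To make the time bound deterministic, play a fixed point once it is exceeded.

For the lower bound, apply Theorem 3 with $d-1$ and $3\varepsilon$, and add the $T$ function evaluations.

For the last claim, Theorems 1 and 2 with $h_{\max}=\infty$ cover $a\le2$. If $a>2$, Theorem 3 with $d=1$ shows that regret $\widetilde O(\sqrt T)$ requires time $\widetilde\Omega(T^{a/2})$. ∎

## C EXPANDED DISCUSSION

**Stationary kernels.** Suppose the spectral measure $\mu$ of $k$ satisfies $\mu(\|\omega\|>R)=O(R^{-2s})$, and let $r=\lfloor s\rfloor$. Represent $\phi(x)$ by $e^{\mathrm i\langle\omega,x\rangle}$ in $L^2(\mu)$, viewed as a real Hilbert space. On a cube of side $t$, use the Taylor polynomial of degree $r$ for frequencies $\|\omega\|\le1/t$, and zero for the others. The squared error is
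$$O\Big(\int_{\|\omega\|\le1/t}(t\|\omega\|)^{2r+2}\,d\mu+\mu(\|\omega\|>1/t)\Big)=O(t^{2s}),$$
where we sum over dyadic shells and use $r+1>s$. Projecting onto the closed span of the features gives Assumption 2. The tail condition holds with $s=\nu$ for the Matérn kernel, and with every $s$ for the Gaussian kernel.

**When the kernel is not needed.** Modify Algorithm 1 by setting $D=N^h$ at every depth. It then never evaluates $k$. By Lemma 1 and Proposition 2, depth $h$ contributes regret $O(\ell\varepsilon_h^{-a-1})$. With $h_{\max}=\infty$, the loop ends once $\ell\varepsilon_h^{-a-2}>T$. Summing over depths gives, with probability at least $1-\delta$,
$$R_T=O\big(T(\ell/T)^{1/(a+2)}\big)\qquad\text{in time}\qquad O(T)+\widetilde O\big(T^{a/(a+2)}\big).$$
This is the known rate for Hölder bandits (Kleinberg, 2004; Liu et al., 2021), and it explains the upper limit on $\varepsilon$ in Corollary 1.

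For Matérn kernels this rate is already optimal up to logarithms (Scarlett et al., 2017), so they admit linear time for every $\nu$. Superlinear time is needed when $p>2s$ and the algorithm must exploit an effective dimension polynomially smaller than smoothness alone guarantees.
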